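\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\clip}{clip}

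\title{Sharp Analysis of the Sample Complexity: Empirical Risk Minimization over Weight-Tied Neural Networks Is Nearly Minimax Optimal for Kolmogorov Equations with Affine Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berner, Grohs, and Jentzen proved that empirical risk minimization (ERM) over ReLU networks learns the price of a European basket put, in any $d$-dimensional diffusion model with affine coefficients, up to mean squared error $\eps$ from about $d\eps^{-4}$ samples. We determine how many samples this problem requires. The answer is $\min\{d\eps^{-2},d^3\eps^{-1}\}$, up to a constant factor if $\eps\ge d^{-2}$ and up to one logarithm otherwise. The upper bound is attained by ERM over a class of ReLU networks with tied weights which does not depend on the equation. The lower bound holds for every estimator. No ellipticity is assumed. For general initial values with neural network approximations of bounded depth we lower the exponent of $\eps^{-1}$ in the sample bound by three, and we show that the new exponent is optimal.
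\end{abstract}

\section{Introduction}
We first describe the problem and what is known about it. We then state our main result and discuss its scope.

\subsection{Problem statement}
Fix $T,K,D\in[1,\infty)$ and real numbers $u<v$. We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For $d\in\N$ let $\cV_d$ be the set of all pairs of affine maps $\mu\colon\R^d\to\R^d$, $\sigma\colon\R^d\to\R^{d\times d}$ with
\begin{equation}\label{eq:growth}
\|\mu(x)\|_2+\|\sigma(x)\|_2\le K(1+\|x\|_2),\qquad x\in\R^d.
\end{equation}
Given $(\mu,\sigma)\in\cV_d$ and a continuous $\varphi\colon\R^d\to[-D,D]$, let $F$ be the unique at most polynomially growing viscosity solution of the Kolmogorov equation
\begin{equation}\label{eq:pde}
\partial_tF=\tfrac12\operatorname{Trace}\big(\sigma\sigma^*\operatorname{Hess}_xF\big)+\mu\cdot\nabla_xF,\qquad F(0,\cdot)=\varphi .
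\end{equation}
The Black--Scholes equation is of this form. Our main example of an initial value is the put payoff
\begin{equation}\label{eq:put}
\varphi(x)=\psi(w\cdot x),\qquad \psi(t):=\min\{\max\{D-t,0\},D\},\qquad w\in[-D,D]^d .
\end{equation}
The task is to approximate $F(T,\cdot)$ in the norm given by $\|f\|^2:=(v-u)^{-d}\int_{[u,v]^d}f(x)^2\,dx$.

Throughout, $C$ and $c$ are positive constants which may change from line to line. They depend only on $T,K,D,u,v$ and, where Setting~\ref{set:initial} is in force, on the constants introduced there.

\subsection{Neural networks and empirical risk minimization}
We use the notation of \cite{BGJ}. For an architecture $\ba=(a_0,\dots,a_L)$ with $a_0=d$ and $a_L=1$, let $\cP_\ba$ be the space of all $\theta=((W_l,B_l))_{l=1}^L$ with $W_l\in\R^{a_l\times a_{l-1}}$ and $B_l\in\R^{a_l}$. Its dimension is $P(\ba):=\sum_l a_l(a_{l-1}+1)$, and $L(\ba):=L$. The realization $\F(\theta)$ is the composition of the maps $x\mapsto W_lx+B_l$, with $t\mapsto t_+=\max\{t,0\}$ applied to each coordinate after all but the last one. With $\clip_D$ the projection of $\R$ onto $[-D,D]$, put
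\[
\cN_{\ba,R,D}:=\big\{\clip_D\circ\F(\theta)|_{[u,v]^d}:\ \theta\in\cP_\ba,\ \|\theta\|_\infty\le R\big\}.
\]
Given samples $(X^{(i)},Y^{(i)})_{i=1}^m$ and a compact class $\cH$ of continuous functions on $[u,v]^d$, ERM returns
\[
\widehat f_{m,\cH}\in\operatorname*{argmin}_{f\in\cH}\ \tfrac1m\sum_{i=1}^m\big(f(X^{(i)})-Y^{(i)}\big)^2 .
\]
A measurable choice exists by \cite[Lemma A.1]{BGJ}. Our results hold for every such choice.

\subsection{Learning solutions of Kolmogorov equations}
Let $S^x$ solve $dS_t=\mu(S_t)\,dt+\sigma(S_t)\,dB_t$, $S_0=x$, where $B$ is a $d$-dimensional Brownian motion. Let $X$ be uniform on $[u,v]^d$ and independent of $B$, and put $Y:=\varphi(S^X_T)$. The Feynman--Kac formula gives
\begin{equation}\label{eq:FK}
F(T,x)=\E[\varphi(S^x_T)]=\E[Y\mid X=x];
\end{equation}
see \cite[Lemma 3.2]{BGJ}. Beck et al.\ \cite{Beck} proposed to compute $F(T,\cdot)$ by fitting a network to $m$ independent copies of $(X,Y)$. An \emph{estimator} is a measurable map from these $m$ samples, and possibly independent randomness, to $L^2([u,v]^d)$. We call an estimator $\widehat f$ \emph{$(\eps,\varrho)$-accurate} for a given equation if
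\[
\P\big[\|\widehat f-F(T,\cdot)\|^2\le\eps\big]\ge1-\varrho .
\]
Building on the approximation theory of \cite{GHJW}, Berner, Grohs, and Jentzen \cite[Theorem 1.1]{BGJ} proved for the payoff \eqref{eq:put} that ERM over a class $\cN_{\ba,R,D}$ is $(\eps,\varrho)$-accurate, where
\begin{equation}\label{eq:old}
m\ge Cd\eps^{-4}\big(1+\ln(d\eps^{-1}\varrho^{-1})\big),\qquad P(\ba)\le Cd\eps^{-2},\qquad R\le Cd^{3/2}\eps^{-1}.
\end{equation}
Their Theorem 3.4 treats general initial values.

Later work has mainly widened the scope. Parametric families of equations are considered in \cite{BDG} and unbounded initial values in \cite{XW}. Gonon \cite{Gonon} gives an analysis which includes the optimization error, for random feature networks in sufficiently nondegenerate exponential L\'evy models; it rests on approximation at the Monte Carlo rate. For heat equations, the bound in \cite{CDGJP} has a sampling term of order $m^{-1/2}$. With randomized quasi-Monte Carlo points in place of independent samples, \cite{XFW} obtains a generalization error of order nearly $m^{-1}$, but for a fixed dimension and a fixed class of smooth networks.

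General learning theory suggests that \eqref{eq:old} is not sharp. For averages of ridge functions, the arguments of Barron \cite{Barron} and of Lee, Bartlett, and Williamson \cite{LBW} lead to about $d\eps^{-2}$ samples: one needs $\eps^{-1}$ neurons with $d$ weights each, and every weight costs $\eps^{-1}$ samples. We regard this as the benchmark to beat. Lower bounds for such function classes are known \cite{KB}, but they do not transfer to the much smaller set of solutions of \eqref{eq:pde}. For the problem of \cite{BGJ} we know of no earlier bound which is polynomial in $d$ and has an exponent of $\eps^{-1}$ below two, and of no earlier lower bound.

\subsection{Contribution}
We pass the benchmark by tying weights. The hidden neurons of our networks are generated by Euler schemes which run along fixed noise paths and share one trainable pair of affine coefficients. The width still grows like $\eps^{-1}$, but the number of trainable parameters is $O(d^3)$ for every accuracy. A count of sign patterns shows that the width and the number of time steps enter the sample bound only through a logarithm. Training the coefficients of a discretized SDE is the idea behind neural SDEs; see, for example, \cite{neuralSDE}.

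We then show that the resulting bound is optimal, jointly in $d$ and $\eps$. It is not evident that a single scalar price depends on $d^3$ coefficients in a detectable way. We construct stochastic volatility models in which a tensor of up to $cd^3$ signs determines the skewness of the underlying asset, while all its other effects are of lower order.

\begin{theorem}[sample complexity of option pricing]\label{thm:main}
There is $C\in(0,\infty)$, depending only on $T,K,D,u,v$, with the following property. For all $d\in\N$ and $\eps\in(0,1)$ there are $\ba=(d,a_1,1)$, $R\ge1$, and a compact class $\cT\subseteq\cN_{\ba,R,D}$ of weight-tied networks with
\[
a_1\le C\eps^{-1},\qquad P(\ba)\le Cd\eps^{-1},\qquad R\le Cd\eps^{-1/2},
\]
such that the following holds for all $m\in\N$ and $\varrho\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item ERM over $\cT$ is $(\eps,\varrho)$-accurate for every $(\mu,\sigma)\in\cV_d$ and every payoff \eqref{eq:put} if
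\[
m\ge C\Big(\min\big\{d\eps^{-2},\ d^3\eps^{-1}\ln(2d/\eps)\big\}+\eps^{-1}\ln(1/\varrho)\Big).
\]
\item The same is true of ERM over the whole class $\cN_{\ba,R,D}$ if
\[
m\ge C\big(d\eps^{-2}\ln(2d/\eps)+\eps^{-1}\ln(1/\varrho)\big).
\]
\item Let $\eps\le1/C$ and $\varrho\le1/8$. If some estimator is $(\eps,\varrho)$-accurate for the payoff $\psi(x_1)$ and every $(\mu,\sigma)\in\cV_d$, then
\[
m\ge C^{-1}\Big(\min\big\{d\eps^{-2},\ d^3\eps^{-1}\big\}+\eps^{-1}\ln(1/\varrho)\Big).
\]
\end{enumerate}
\end{theorem}

The proof is completed in Subsection~\ref{sec:pricing}. The assumptions and the training data are those of \cite[Theorem 1.1]{BGJ}. Items (i) and (iii) agree up to a constant for $\eps\ge d^{-2}$, and up to the factor $\ln(2d/\eps)$ otherwise. Item (ii) is the benchmark described above and uses only known ideas. The new statements are the bound $d^3\eps^{-1}\ln(2d/\eps)$ and the lower bound. The latter also shows that untied networks are nearly optimal for $\eps\ge d^{-2}$.

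\subsection{Extensions and limitations}
Theorem~\ref{thm:general} covers all initial values admitted in \cite[Theorem 3.4]{BGJ}. If these can be approximated to accuracy $\delta$ by networks of bounded depth and size $O(\delta^{-\lambda})$, the exponent of $\eps^{-1}$ falls from $4+\lambda/2$ to $1+\lambda/2$. This is optimal by Proposition~\ref{prop:lambda}.

If $(\mu,\sigma)$ is known to lie in a linear space of dimension $p$, one can carry out our construction inside that space. Then $p+d$ replaces $d^3$ in item (i). For correlated geometric Brownian motions this gives $d^2\eps^{-1}\ln(2d/\eps)$. We do not prove a matching lower bound for that subfamily.

As in \cite{BGJ}, the cost of finding the empirical minimizer is not considered. The lower bound concerns methods which, like ERM, see the equation only through the samples. We leave open whether the logarithm in item (i) is needed, and whether the untied classes $\cN_{\ba,R,D}$ can be optimal for $\eps\ll d^{-2}$.

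\subsection{Outline}
Section~\ref{sec:learning} gives generalization bounds for networks whose weights are polynomials in a smaller set of parameters. Section~\ref{sec:pde} constructs the tied classes, states the lower bounds, and derives Theorem~\ref{thm:main}. The longer proofs are in Appendix~\ref{app}.

\section{Tools from statistical learning theory}\label{sec:learning}
Nothing in this section depends on the differential equation.

\subsection{A generalization result with fast rates}
\begin{setting}[regression problem]\label{set:learn}
Let $(X,Y)$ take values in $[u,v]^d\times[-D,D]$, with $X$ uniform. Let $f^*(x):=\E[Y\mid X=x]$, and let $(X^{(i)},Y^{(i)})_{i=1}^m$ be independent copies of $(X,Y)$. Let $\cH$ be a nonempty compact class of continuous functions $[u,v]^d\to[-D,D]$.

We write $\Cov_m(\cH,r)$ for the least $N$ such that for any $m$ points of the cube there are $f_1,\dots,f_N\in\cH$ with the following property: every $f\in\cH$ is within $r$ of some $f_j$ at all $m$ points. With independent uniform signs $\epsilon_i$, the Rademacher complexity is
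\[
\Rad_m(\cH):=\E\sup_{f\in\cH}\tfrac1m\sum_{i=1}^m\epsilon_if(X^{(i)}).
\]
\end{setting}

The following statement combines two classical inequalities; see Appendix~\ref{app:fast}.

\begin{theorem}[fast generalization bound]\label{thm:fast}
Assume Setting~\ref{set:learn}. Let $\eps,\varrho\in(0,1)$ and suppose that $\min_{f\in\cH}\|f-f^*\|^2\le\eps/8$. Then $\P[\|\widehat f_{m,\cH}-f^*\|^2\le\eps]\ge1-\varrho$ under either of the conditions
\begin{enumerate}[label=(\alph*)]
\item $m\ge C\eps^{-1}\big(\ln\Cov_m(\cH,\eps/(200D))+\ln(2/\varrho)\big)$,
\item $m\ge C\eps^{-1}\ln(2/\varrho)$ and $\Rad_m(\cH)\le\eps/C$.
\end{enumerate}
\end{theorem}

\subsection{Complexity of networks with tied weights}
\begin{setting}[polynomially parametrized networks]\label{set:type}
Let $p,J,q\in\N$. A nonempty compact class $\cH\subseteq\cN_{\ba,R,D}$ is of \emph{type $(p,J,q)$} if there are polynomial maps $\Pi_1,\dots,\Pi_q\colon\R^p\to\cP_\ba$ of degree at most $J$ such that each $f\in\cH$ equals $\clip_D\circ\F(\Pi_s(\vartheta))$ on $[u,v]^d$ for some $s\le q$ and $\vartheta\in\R^p$.
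\end{setting}

For example, $\cN_{\ba,R,D}$ itself is of type $(P(\ba),1,1)$. The Lipschitz constant of $\Pi_s$ may be exponential in $J$, so covering the parameter space as in \cite{BGJ} would be too costly. We count sign patterns instead, following \cite{BMM,GJ}.

\begin{proposition}[covering numbers]\label{prop:cover}
If $\cH\subseteq\cN_{\ba,R,D}$ is of type $(p,J,q)$, then for all $r\in(0,1)$
\[
\Cov_m(\cH,r)\le q\,\big(24eDJP(\ba)^2m/r\big)^{pL(\ba)} .
\]
\end{proposition}
\begin{proof}
We use Warren's bound in the form of \cite[Corollary 2.1]{GJ}: $N\ge p$ polynomials of degree at most $\Delta$ in $p$ variables realize at most $(8e\Delta N/p)^p$ sign vectors in $\{-1,0,1\}^N$. Since $3^N\le3^p$ for $N<p$, the bound $(8e\Delta N)^p$ holds for all $N\ge1$.

Fix $s$ and points $x_1,\dots,x_m$, and write $P=P(\ba)$, $L=L(\ba)$. Starting from $\{\R^p\}$, we refine a partition of $\R^p$ in $L$ steps. Suppose that on each cell the signs of the preactivations in the layers $1,\dots,l-1$ are constant at every $x_i$. On such a cell the preactivations of layer $l$ at the $x_i$ are polynomials in $\vartheta$ of degree at most $lJ\le PJ$.

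If $l<L$, split the cell by the signs of these at most $mP$ polynomials. If $l=L$, split it by the signs of the at most $3mD/r$ polynomials $\F(\Pi_s(\vartheta))(x_i)-t$ with $t\in r\mathbb Z\cap[-D,D]$. Each step multiplies the number of cells by at most $(24eDJP^2m/r)^p$. On a final cell the clipped outputs at each $x_i$ vary by at most $r$. It remains to pick, for each $s$ and each cell, one member of $\cH$ represented there, if there is one.
\end{proof}

\begin{lemma}[averages of put payoffs]\label{lem:rad}
Assume Setting~\ref{set:learn}. If each $f\in\cH$ is a convex combination of functions $\psi\circ\ell$ with $\ell\colon\R^d\to\R$ affine, then $\Rad_m(\cH)\le C\sqrt{d/m}$.
\end{lemma}
\begin{proof}
We have $\psi(t)=\int_0^D\mathbf 1_{\{t\le s\}}\,ds$. Hence $f/D$ is an average of indicators of half-spaces, and $\Rad_m(\cH)$ is at most $D$ times the Rademacher complexity of these indicators. They have VC dimension $d+1$. By Dudley's bound, a class of VC dimension $V$ has Rademacher complexity at most $C\sqrt{V/m}$; see \cite[Theorem 8.3.23 and its proof]{Ver}.
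\end{proof}

\subsection{The resulting sample bound}
\begin{corollary}[generalization for tied weights]\label{cor:type}
Assume Setting~\ref{set:learn} and let $\eps,\varrho\in(0,1)$. Suppose that $\cH\subseteq\cN_{\ba,R,D}$ is of type $(p,J,q)$, that $\min_{f\in\cH}\|f-f^*\|^2\le\eps/8$, and that
\[
m\ge C\eps^{-1}\Big(pL(\ba)\ln\big(2pJP(\ba)/\eps\big)+\ln(q/\varrho)\Big).
\]
Then $\P[\|\widehat f_{m,\cH}-f^*\|^2\le\eps]\ge1-\varrho$.
\end{corollary}
\begin{proof}
Insert Proposition~\ref{prop:cover} into condition (a) of Theorem~\ref{thm:fast}. The only term on the right which involves $m$ is $A\ln m$ with $A=CpL(\ba)/\eps$. Now use $A\ln m\le m/2+A\ln(2A)$ and $L(\ba)\le P(\ba)$.
\end{proof}

\section{Applications to high-dimensional Kolmogorov equations}\label{sec:pde}
From now on $Y=\varphi(S_T^X)$, so that $f^*=F(T,\cdot)$ by \eqref{eq:FK}.

\subsection{Approximation by weight-tied networks}
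We identify a pair $\pi=(\mu,\sigma)$ of affine maps with the vector of its $p_d:=d(d+1)^2$ coefficients. Evaluate \eqref{eq:growth} at $0$ and along rays. This shows that $\cV_d\subseteq[-K,K]^{p_d}$, and that $\mu$ and $\sigma$ are $K$-Lipschitz whenever $\pi\in\cV_d$.

\begin{setting}[tied networks]\label{set:tied}
Let $\bb=(d,b_1,\dots,b_{L-1},1)$ with $L\ge2$, and let $R_0\ge1$. Let $E\subseteq\cP_\bb$ be a nonempty compact set such that $\|\eta\|_\infty\le R_0$ and $\sup_{\R^d}|\F(\eta)|\le D$ for all $\eta\in E$.

Let $n,J\in\N$. For $\pi=(\mu,\sigma)\in\R^{p_d}$ and $\xi=(\xi_1,\dots,\xi_J)\in(\R^d)^J$ define $\Phi_{\pi,\xi}(x):=x^{J}$, where
\[
x^0=x,\qquad x^k=x^{k-1}+\tfrac TJ\,\mu(x^{k-1})+\sigma(x^{k-1})\,\xi_k .
\]
A \emph{seed} is a tuple $\Xi=(\xi^{(1)},\dots,\xi^{(n)})$ of such noise paths. Put
\[
f_{\pi,\eta,\Xi}:=\tfrac1n\sum_{j=1}^n\F(\eta)\circ\Phi_{\pi,\xi^{(j)}},\qquad \ba:=(d,nb_1,\dots,nb_{L-1},1).
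\]
We can write $\Phi_{\pi,\xi^{(j)}}(x)=M_jx+N_j$, where the entries of $M_j$ and $N_j$ are polynomials in $\pi$ of degree at most $J$. For $\eta=((V_l,A_l))_{l=1}^L$ define $\Pi_\Xi(\pi,\eta)\in\cP_\ba$ as in \cite[Lemma A.5]{BGJ}. Its first layer stacks the pairs $(V_1M_j,V_1N_j+A_1)$. For $1<l<L$, its layer $l$ consists of $n$ parallel copies of $(V_l,A_l)$. Its last layer is $(\frac1n[V_L\ \cdots\ V_L],A_L)$. Then $\F(\Pi_\Xi(\pi,\eta))=f_{\pi,\eta,\Xi}$.

For seeds $\Xi_1,\dots,\Xi_q$ and $R\ge R_0$ the \emph{tied class} is
\[
\cT:=\big\{f_{\pi,\eta,\Xi_s}|_{[u,v]^d}:\ \pi\in[-K,K]^{p_d},\ \eta\in E,\ s\le q,\ \|\Pi_{\Xi_s}(\pi,\eta)\|_\infty\le R\big\}.
\]
\end{setting}

The class $\cT$ is nonempty (take $\pi=0$) and is a continuous image of a compact set. Its members are bounded by $D$, so clipping does not change them. Thus $\cT\subseteq\cN_{\ba,R,D}$ is of type $(p_d+P(\bb),J+1,q)$. ERM over $\cT$ means fitting $(\pi,\eta)$ once for each seed and keeping the best fit.

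\begin{theorem}[one class for all equations]\label{thm:approx}
Let $\bb,R_0,E$ be as in Setting~\ref{set:tied}, let $\eps\in(0,1)$, and put $n=\lceil256D^2/\eps\rceil$. There are $R,J,q$ with
\[
R\le CR_0d\eps^{-1/2},\qquad \ln(Jq)\le CL\ln\big(2R_0P(\bb)/\eps\big),
\]
and there are seeds $\Xi_1,\dots,\Xi_q$, such that for all $(\mu,\sigma)\in\cV_d$ and $\eta\in E$ the function $x\mapsto\E[\F(\eta)(S^x_T)]$ has $\|\cdot\|$-distance at most $\sqrt\eps/4$ from $\cT$.
\end{theorem}

The proof is in Appendix~\ref{app:approx}. A random seed serves a given equation with probability at least $1/2$, by the Monte Carlo argument of \cite{GHJW,BGJ}. A short list of seeds then serves a whole net of equations, as in Adleman's derandomization argument \cite{Adleman}. In particular, the seeds can simply be drawn as Brownian increments.

\subsection{Generalization results for general initial values}
The following assumptions are those of \cite[Setting 3.1]{BGJ}. Requiring at least two layers loses nothing, since a bounded affine function is constant.

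\begin{setting}[initial values]\label{set:initial}
Let $\zeta\ge1$ and $\beta,\gamma,\kappa,\lambda,\nu\ge0$. For $d\in\N$ and $\delta\in(0,1)$ let $\bb_{d,\delta}$ be an architecture with $L(\bb_{d,\delta})\ge2$ and $P(\bb_{d,\delta})\le\zeta d^\gamma\delta^{-\lambda}$. Let $\mathcal I_d$ be the set of continuous $\varphi\colon\R^d\to[-D,D]$ such that for every $\delta\in(0,1)$ some $\eta\in\cP_{\bb_{d,\delta}}$ satisfies, for all $x\in\R^d$,
\[
|\varphi(x)-\F(\eta)(x)|\le\delta(1+\|x\|_2^\nu),\qquad|\F(\eta)(x)|\le D,\qquad\|\eta\|_\infty\le\zeta d^\beta\delta^{-\kappa}.
\]
\end{setting}

\begin{theorem}[sample bound for general initial values]\label{thm:general}
Assume Setting~\ref{set:initial}. There are constants $C$ and $c$ with the following property. For $d\in\N$ and $\eps\in(0,1)$ put
\[
\delta:=cd^{-\nu/2}\eps^{1/2},\qquad L:=L(\bb_{d,\delta}),\qquad Q:=d^{\nu\lambda/2+\gamma}\eps^{-\lambda/2}.
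\]
Then there is a compact class $\cH\subseteq\cN_{\ba,R,D}$ with
\[
L(\ba)=L,\quad\|\ba\|_\infty\le C\eps^{-1}\|\bb_{d,\delta}\|_\infty,\quad P(\ba)\le CQ\eps^{-2},\quad R\le Cd^{\nu\kappa/2+\beta+1}\eps^{-(\kappa+1)/2},
\]
such that ERM over $\cH$ is $(\eps,\varrho)$-accurate for all $(\mu,\sigma)\in\cV_d$, $\varphi\in\mathcal I_d$, and $\varrho\in(0,1)$, provided that
\[
m\ge C\eps^{-1}\Big(\min\big\{QL\eps^{-1},\ (Q+d^3)L^2\big\}\ln(2d/\eps)+\ln(1/\varrho)\Big).
\]
\end{theorem}

The corresponding bound in \cite[Theorem 3.4]{BGJ} is of order $QL\eps^{-4}\ln(2d/\eps)+\eps^{-2}\ln(1/\varrho)$.

\begin{proof}
By \cite[Proposition 2.14]{GHJW}, as used in \cite[Lemma A.4]{BGJ}, we have $\E\|S^x_T\|_2^\nu\le C(1+\|x\|_2)^\nu$. So we can fix $c\in(0,1)$ such that $\delta\,\E[1+\|S_T^x\|_2^\nu]\le\sqrt\eps/10$ on $[u,v]^d$.

Apply Theorem~\ref{thm:approx} with $\bb=\bb_{d,\delta}$ and $R_0=\zeta d^\beta\delta^{-\kappa}$. For $E$ take the compact set of all $\eta$ with $\|\eta\|_\infty\le R_0$ and $\sup_{\R^d}|\F(\eta)|\le D$. Since $P(\bb)\le CQ$ and $P(\ba)\le n^2P(\bb)$, the bounds on $\ba$ and $R$ follow. Moreover, $\ln(Jq)\le CL\ln(2d/\eps)$, and for every admissible equation
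\[
\min_{f\in\cT}\|f-F(T,\cdot)\|^2\le\big(\tfrac14+\tfrac1{10}\big)^2\eps\le\eps/8 .
\]
If the second entry of the minimum in the sample bound is the smaller one, take $\cH=\cT$. Otherwise let $\cH$ consist of all networks in $\cN_{\ba,R,D}$ whose matrices $W_l$, $1<l<L$, are block diagonal with $n$ blocks of size $b_l\times b_{l-1}$. This class contains $\cT$ and is of type $(nP(\bb),1,1)$. In both cases Corollary~\ref{cor:type} gives the claim.
\end{proof}

\subsection{Lower bounds for arbitrary estimators}
\begin{theorem}[minimax lower bound]\label{thm:lower}
There is $c>0$ such that the following holds for all $d\in\N$, $\eps\in(0,c]$, and $\varrho\in(0,1/8]$. If an estimator based on $m$ samples is $(\eps,\varrho)$-accurate for $\varphi(x)=\psi(x_1)$ and all $(\mu,\sigma)\in\cV_d$, then
\[
m\ge c\,\eps^{-1}\ln(1/\varrho)\qquad\text{and}\qquad m\ge c\min\{d\eps^{-2},d^3\eps^{-1}\}.
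\]
\end{theorem}

We prove this in Appendices~\ref{app:test} and~\ref{app:lower}. The idea of the second bound is as follows. Take $r\le k\approx d/6$, and split the input into $x_1$ and centered blocks $y,z\in\R^r$ and $\alpha\in\R^k$. For a sign tensor $\theta\in\{-1,1\}^{r\times r\times k}$ we build a driftless model whose volatility of volatility is a small number $\tau$. To first order in $\tau$, the price depends on $\theta$ through the trilinear form $\sum\theta_{ijl}y_iz_j\alpha_l$, and this term has norm of order $\tau/r$.

The main point is that for at least half of all tensors the remainder is $O(\tau^2/r)$. Hence $\tau$ may be as large as a fixed constant, however large $r$ is. Choosing $\tau/r\approx\sqrt\eps$ then hides $r^2k\approx\min\{d/\eps,d^3\}$ signs in the price, while each sample carries only $O(\eps)$ information about them.

A simpler construction, also in Appendix~\ref{app:test}, shows that the exponent of $\eps^{-1}$ in Theorem~\ref{thm:general} is optimal at bounded depth.

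\begin{proposition}[optimality for general initial values]\label{prop:lambda}
For every $\lambda>0$ there is an instance of Setting~\ref{set:initial} with this $\lambda$ and with $L(\bb_{d,\delta})=3$ for which the following holds. If $\eps\le c$, then every estimator that is $(\eps,1/8)$-accurate for all $(\mu,\sigma)\in\cV_2$ and $\varphi\in\mathcal I_2$ uses $m\ge c\eps^{-1-\lambda/2}$ samples.
\end{proposition}

\subsection{Pricing of basket options}\label{sec:pricing}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\psi(t)=(D-t)_+-(-t)_+$, the payoff \eqref{eq:put} is the realization of
\[
\eta(w):=\left(\left(\begin{bmatrix}-w^*\\-w^*\end{bmatrix},\begin{bmatrix}D\\0\end{bmatrix}\right),\big(\begin{bmatrix}1&-1\end{bmatrix},0\big)\right)\in\cP_{(d,2,1)} .
\]
Apply Theorem~\ref{thm:approx} with $R_0=D$ and $E=\{\eta(w):w\in[-D,D]^d\}$. We obtain $\ba=(d,2n,1)$ and $R$ with the stated bounds. We also obtain a class $\cT$ which approximates every price to squared error $\eps/16$.

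This class is of type $(p,J+1,q)$ with $p\le Cd^3$ and $\ln(Jq)\le C\ln(2d/\eps)$. So Corollary~\ref{cor:type} gives item (i) with the second entry of the minimum. The members of $\cT$ are averages of functions $\psi\circ\ell$ with $\ell$ affine. So Lemma~\ref{lem:rad} and Theorem~\ref{thm:fast}(b) give item (i) with the first entry.

Item (ii) is Corollary~\ref{cor:type} for the class $\cN_{\ba,R,D}\supseteq\cT$, which is of type $(P(\ba),1,1)$. Item (iii) follows by averaging the two bounds in Theorem~\ref{thm:lower}.
\end{proof}

The smaller of our two parameter counts, $Cd/\eps$ for the full class and $Cd^3$ for the tied class, is also optimal at bounded depth, up to logarithms.

\begin{corollary}[optimal number of parameters]
Let $\eps\le c$. If a class $\cH\subseteq\cN_{\ba,R,D}$ of type $(p,J,q)$ approximates all prices in Theorem~\ref{thm:main} to squared error $\eps/8$, then
\[
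pL(\ba)\ln\big(2pJP(\ba)/\eps\big)+\ln q\ge c\min\{d\eps^{-1},d^3\}.
\]
\end{corollary}
\begin{proof}
Compare Corollary~\ref{cor:type} with Theorem~\ref{thm:lower} for $\varrho=1/8$.
\end{proof}

\appendix
\section{Proofs}\label{app}

\subsection{The fast generalization bound}\label{app:fast}
\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Put $\ell_f:=(f(X)-Y)^2-(f^*(X)-Y)^2$, and write $\widehat\E$ for the sample mean. Then
\[
\E\ell_f=\|f-f^*\|^2,\qquad|\ell_f|\le4D^2,\qquad\E\ell_f^2\le16D^2\,\E\ell_f .
\]
Fix $g\in\cH$ with $\E\ell_g\le\eps/8$. Bernstein's inequality gives $\P[\widehat\E\ell_g>\eps/4]\le e^{-cm\eps}\le\varrho/2$. The empirical minimizer satisfies $\widehat\E\ell_{\widehat f}\le\widehat\E\ell_g$. It therefore suffices to show that with probability at least $1-\varrho/2$
\begin{equation}\label{eq:uniform}
\E\ell_f\le2\,\widehat\E\ell_f+\eps/2\qquad\text{for all }f\in\cH .
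\end{equation}

In case (a) we use the inequality of \cite{LBW} in the form of \cite[Theorem 11.4]{GKKW}, with $\epsilon=1/2$ and $\alpha=\beta=\eps/4$ in the notation there. It states that \eqref{eq:uniform} fails with probability at most
\[
14\,\Cov_m\big(\cH,\eps/(200D)\big)\exp\big(-m\eps/(10272D^4)\big).
\]
Under (a) this is at most $\varrho/2$.

In case (b) we use \cite[Theorem 3.3]{BBM} with a constant sub-root function. It states the following. Suppose that a class of functions $\ell$ satisfies $|\ell|\le b$ and $\E\ell^2\le b\,\E\ell$, and has Rademacher complexity at most $\mathfrak r$, where $\mathfrak r>0$. Then, with probability at least $1-e^{-t}$, all its members satisfy
\[
\E\ell\le2\,\widehat\E\ell+C_0(\mathfrak r+bt/m),
\]
where $C_0$ is an absolute constant. By the contraction lemma \cite[Lemma 26.9]{SSBD}, the class $\{\ell_f:f\in\cH\}$ has Rademacher complexity at most $4D\Rad_m(\cH)$. Taking $b=16D^2$ and $t=\ln(2/\varrho)$ gives \eqref{eq:uniform}.
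\end{proof}

\subsection{Construction of the tied class}\label{app:approx}
\begin{proof}[Proof of Theorem~\ref{thm:approx}]
\emph{Step 1: the Euler scheme with perturbed coefficients.}
Let $\pi=(\mu,\sigma)$ and $\pi'=(\mu',\sigma')$ belong to $\cV_d$, with $\|\pi-\pi'\|_\infty\le J^{-1/2}$. Let $\xi$ consist of the increments of $B$ on the grid of mesh $T/J$, and let $\underline t$ be the last grid point not after $t$. Then $\Phi_{\pi',\xi}(x)=\bar S_T$, where
\[
\bar S_t=x+\int_0^t\mu'(\bar S_{\underline s})\,ds+\int_0^t\sigma'(\bar S_{\underline s})\,dB_s .
\]
It\^o's isometry, \eqref{eq:growth}, and Gronwall's lemma give, with constants independent of $d$,
\begin{equation}\label{eq:moment}
\E\|\bar S_t\|_2^2\le C(1+\|x\|_2^2),\qquad\E\|\bar S_t-\bar S_{\underline t}\|_2^2\le C(1+\|x\|_2^2)/J .
\end{equation}
By the Cauchy--Schwarz inequality, for all $y\in\R^d$,
\[
\|\mu(y)-\mu'(y)\|_2^2+\|\sigma(y)-\sigma'(y)\|_2^2\le p_d(1+\|y\|_2^2)/J.
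\]
Let $S^x$ be the solution with coefficients $\pi$, and put $e(t):=\E\|S^x_t-\bar S_t\|_2^2$. Since $\mu$ and $\sigma$ are $K$-Lipschitz, the preceding bounds yield
\[
e(t)\le C\int_0^te(s)\,ds+Cp_d(1+\|x\|_2^2)/J .
\]
Hence $e(T)\le Cd^4/J$ for $x\in[u,v]^d$.

\emph{Step 2: a net of equations.}
Put $\Lambda:=2L^2(R_0\|\bb\|_\infty)^L$. For $\eta,\eta'\in E$ and $y,y'\in\R^d$ we have
\[
|\F(\eta)(y)-\F(\eta')(y')|\le\Lambda\|y-y'\|_2+\Lambda(1+\|y'\|_2)\|\eta-\eta'\|_\infty .
\]
The first term arises because each layer is $R_0\|\bb\|_\infty$-Lipschitz in the maximum norm. The second is \cite[Theorem 2.6]{BGJ}, applied on a cube containing $y'$. If also $\|\eta-\eta'\|_\infty\le J^{-1/2}$, then Step 1 shows for $x\in[u,v]^d$ that
\begin{equation}\label{eq:bias}
\big|\E[\F(\eta)(S_T^x)]-\E[\F(\eta')(\Phi_{\pi',\xi}(x))]\big|\le C\Lambda d^2J^{-1/2}\le\sqrt\eps/8,
\end{equation}
where we now fix $J=\lceil C\Lambda^2d^4/\eps\rceil$ with $C$ large enough.

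Divide $[-KR_0,KR_0]^{p_d+P(\bb)}$ into cubes of side at most $J^{-1/2}$. From each cube that meets $\cV_d\times E$, choose one point of that set. This gives a $J^{-1/2}$-net $\mathcal Z\subseteq\cV_d\times E$ with $|\mathcal Z|\le(3KR_0\sqrt J)^{p_d+P(\bb)}$.

\emph{Step 3: the seeds.}
Fix $(\pi',\eta')\in\mathcal Z$, and let $\Xi$ consist of $n$ independent copies of $\xi$. The summands of $f_{\pi',\eta',\Xi}(x)$ are independent and bounded by $D$. So Fubini's theorem gives
\[
\E\|f_{\pi',\eta',\Xi}-\E f_{\pi',\eta',\Xi}\|^2\le D^2/n\le\eps/256 .
\]
Applying \eqref{eq:moment} at $x=0,e_1,\dots,e_d$ gives $\E[\|M_j\|_2^2+\|N_j\|_2^2]\le Cd$. By Markov's inequality, each of the events
\[
\|f_{\pi',\eta',\Xi}-\E f_{\pi',\eta',\Xi}\|\le\sqrt\eps/8,\qquad\sum_{j=1}^n\big(\|M_j\|_2^2+\|N_j\|_2^2\big)\le Cnd
\]
has probability at least $3/4$. Call $\Xi$ good for $(\pi',\eta')$ if both occur. The rows of the first matrix of $\eta'$ have Euclidean norm at most $R_0\sqrt d$. A good seed therefore satisfies $\|\Pi_\Xi(\pi',\eta')\|_\infty\le CR_0d\eps^{-1/2}=:R$.

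Draw $q:=1+\lceil\log_2|\mathcal Z|\rceil$ independent seeds. With probability at least $1-|\mathcal Z|2^{-q}\ge1/2$, every point of $\mathcal Z$ has a good seed among them. Fix such an outcome. Together with \eqref{eq:bias}, it yields the approximation claim. The bound on $\ln(Jq)$ follows from $\max\{d,L,\|\bb\|_\infty\}\le P(\bb)$.
\end{proof}

\subsection{Testing arguments and shift models}\label{app:test}
We use the standard reduction from estimation to testing; see \cite[Chapter 2]{Tsy}. The Kullback--Leibler divergence is denoted by $\KL$.

\begin{lemma}[Fano's method on half of a cube]\label{lem:fano}
Let $N\ge32$, and let $\Theta\subseteq\{-1,1\}^N$ satisfy $|\Theta|\ge2^{N-1}$. For $\theta\in\Theta$ let $P_\theta$ be a law of $(X,Y)$ with regression function $f_\theta$. Suppose that $\KL(P_\theta\|P_0)\le\varkappa$ for some fixed law $P_0$. Suppose also that $\|f_\theta-f_{\theta'}\|>2\sqrt\eps$ whenever $\theta$ and $\theta'$ differ in more than $N/4$ places. If an estimator based on $m$ samples satisfies $\|\widehat f-f_\theta\|^2\le\eps$ with probability at least $7/8$ under each $P_\theta$, then $m\ge N/(16\varkappa)$.
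\end{lemma}
\begin{proof}
By Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. So a maximal subset of $\Theta$ with mutual distances above $N/4$ has $M\ge e^{N/8}/2$ points. The estimator identifies a uniformly chosen one of them with probability at least $7/8$. By Fano's inequality this probability is at most $(m\varkappa+\ln2)/\ln M$. Hence $m\varkappa\ge\frac7{64}N-\frac{15}8\ln2\ge N/16$.
\end{proof}

Let $U$ be a standard normal variable, independent of $X$, and put $\Psi_s(t):=\E[\psi(t+\sqrt s\,U)]$. For measurable $g\colon[u,v]^d\to[-1,1]$ let $P^g$ be the law of
\[
\big(X,\ \psi(X_1+g(X)+\tfrac12\sqrt T\,U)\big).
\]
Its regression function is $f^g(x)=\Psi_{T/4}(x_1+g(x))$. On $[u-1,v+1]$ we have $\Psi_{T/4}'(t)=-\P[0<t+\frac12\sqrt T\,U<D]\le-c$. This and the data processing inequality give
\begin{equation}\label{eq:shift}
\|f^g-f^{g'}\|\ge c\|g-g'\|,\qquad\KL(P^g\|P^0)\le2\|g\|^2 .
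\end{equation}

\begin{proof}[Proof of the first bound in Theorem~\ref{thm:lower}]
Let $\sigma\equiv\frac12e_1e_1^*$, and let $\mu\equiv0$ or $\mu\equiv(h/T)e_1$, where $h=C\sqrt\eps\le1/2$. Both pairs belong to $\cV_d$. The data have laws $P^0$ and $P^h$, with $h$ read as a constant function. For large $C$, \eqref{eq:shift} shows that the two solutions are more than $2\sqrt\eps$ apart. So the estimator yields a test whose two error probabilities are at most $\varrho$. By the Bretagnolle--Huber inequality their sum is at least $\frac12\exp(-m\KL(P^h\|P^0))$. Therefore
\[
2mh^2\ge\ln(1/(4\varrho))\ge\tfrac13\ln(1/\varrho).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lambda}]
Take $\bb_{d,\delta}=(d,3\lceil\delta^{-\lambda}\rceil+2,2,1)$, $\gamma=1$, $\kappa=\lambda$, $\beta=\nu=0$, and $\zeta$ large. Let $h=C\sqrt\eps<1$ and $N=\lceil h^{-\lambda}\rceil$. For small $\eps$ we have $N\ge32$. Divide $[u,v]$ into $N$ equal intervals, and let $g_j$ be the symmetric tent function of height one on the $j$th interval. For $\theta\in\{-1,1\}^N$ put
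\[
g_\theta(x):=h\sum_{j=1}^N\theta_jg_j(x_2),\qquad\varphi_\theta(x):=\psi(x_1+g_\theta(x)).
\]
For $\delta\le h$ the architecture $\bb_{2,\delta}$ represents $\varphi_\theta$ exactly, with weights at most $CN\le\zeta\delta^{-\lambda}$. Indeed, each tent takes three neurons and $x_1$ takes two. For $\delta>h$ the network $\psi(x_1)$ is within $\delta$ of $\varphi_\theta$. Hence $\varphi_\theta\in\mathcal I_2$.

For $\mu\equiv0$ and $\sigma\equiv\frac12e_1e_1^*$ the data have law $P^{g_\theta}$. If $\theta$ and $\theta'$ differ in more than $N/4$ places, then $\|g_\theta-g_{\theta'}\|^2\ge h^2/3$. So \eqref{eq:shift} and Lemma~\ref{lem:fano} give $m\ge N/(32h^2)\ge c\eps^{-1-\lambda/2}$.
\end{proof}

\subsection{The lower bound in high dimensions}\label{app:lower}
For $d<193$ the second bound of Theorem~\ref{thm:lower} follows from the first. So let $d\ge193$ and $k:=\lfloor(d-1)/6\rfloor\ge32$. Let $r\in\{1,\dots,k\}$ and $\tau\in(0,1]$. Both are chosen at the end, and no constant depends on them.

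Collect the first $2r+k$ differences $(x_{2i}-x_{2i+1})/\sqrt2$, $i\ge1$, in vectors $y,z\in\R^r$ and $\alpha\in\R^k$. Then $(x_1,y,z,\alpha)$ is part of an orthonormal coordinate system of $\R^d$. For $x=X$ these coordinates are independent. Those of $y,z,\alpha$ are centered, are bounded by $v-u$, and have variance $\varsigma^2:=(v-u)^2/12$.

For $\theta\in\{-1,1\}^{r\times r\times k}$ define $\Gamma=\Gamma_\theta(\alpha)\in\R^{r\times r}$ by
\[
\Gamma_{ij}:=(rk)^{-1/2}\sum_{l=1}^k\theta_{ijl}\alpha_l .
\]
Let $B^1$, $W$, $W'$ be disjoint blocks of the Brownian motion $B$, of dimensions $1$, $r$, $r$. We let the first coordinate $S^1$ and the $z$-block $Z$ evolve by
\begin{equation}\label{eq:model}
dS^1_t=dB^1_t+r^{-1/2}\,y\cdot dW_t+r^{-1/2}\,Z_t\cdot dW'_t,\qquad dZ_t=\tau\,\Gamma^*dW_t,
\end{equation}
starting from $x_1$ and $z$. All other orthonormal coordinates stay constant. This is an SDE with zero drift and an affine diffusion coefficient $\sigma_\theta$, for which
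\begin{equation}\label{eq:sigma}
\|\sigma_\theta(x)\|_2^2=1+r^{-1}\|y\|_2^2+r^{-1}\|z\|_2^2+\tau^2\|\Gamma_\theta(\alpha)\|_2^2 .
\end{equation}
Let $P_\theta$ be the law of $(X,Y)$ with $Y=\psi(S_T^1)$, and let $f_\theta$ be the corresponding price. We write $\|\cdot\|_\op$ for the operator norm and define the following functions of $x\in[u,v]^d$:
\begin{align*}
A_\theta&:=\frac{T^2}{2r^{3/2}}\;y\cdot\Gamma z,&
\bar s&:=T+\frac Tr\big(\|y\|_2^2+\|z\|_2^2\big)+\frac{\tau^2T^2}{2k}\|\alpha\|_2^2,\\
\Delta_\theta&:=\frac{T^2}2\Big(\frac{\|\Gamma\|_2^2}r-\frac{\|\alpha\|_2^2}k\Big),&
\cR_\theta&:=\frac{1+\|\Gamma\|_\op^4}r+|\Delta_\theta|+\Delta_\theta^2 .
\end{align*}
The function $\bar s$ does not depend on $\theta$. It takes values in an interval $I=[1,C]$.

\begin{lemma}[typical tensors]\label{lem:typical}
There is a set $\Theta$ containing at least half of all sign tensors such that every $\theta\in\Theta$ satisfies
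\[
\|\Gamma_\theta(\alpha)\|_2\le C\|\alpha\|_2\quad\text{for all }\alpha\in\R^k,\qquad\text{and}\qquad\|\cR_\theta\|\le C/r .
\]
\end{lemma}
\begin{proof}
Draw $\theta$ uniformly. We use \cite[Theorem 4.4.5]{Ver}: an $n_1\times n_2$ matrix with independent centered entries of sub-Gaussian norm at most $b$ has operator norm at most $Cb(\sqrt{n_1}+\sqrt{n_2}+t)$ with probability at least $1-2e^{-t^2}$.

View $\theta$ as an $r^2\times k$ matrix. Then $\E\|\theta\|_\op^2\le C(r^2+k)\le2Crk$, because $1\le r\le k$. Moreover, $\|\Gamma_\theta(\alpha)\|_2\le(rk)^{-1/2}\|\theta\|_\op\|\alpha\|_2$. So the first property holds with probability at least $3/4$.

Now fix $x\in[u,v]^d$. The $r^2$ variables $\sqrt r\,\Gamma_{ij}$ are independent and centered. They have variance $\|\alpha\|_2^2/k$ and sub-Gaussian norm at most $C$. Hence $\E\|\Gamma\|_\op^8\le C$. Furthermore,
\[
\Delta_\theta=\frac{T^2}{2r^2}\sum_{i,j}\big(r\Gamma_{ij}^2-\E[r\Gamma_{ij}^2]\big)
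\]
is a multiple of an average of $r^2$ independent centered variables with bounded fourth moments. Thus $\E\Delta_\theta^2\le Cr^{-2}$ and $\E\Delta_\theta^4\le Cr^{-4}$. Integrating over $x$ gives $\E\|\cR_\theta\|^2\le Cr^{-2}$. So the second property also holds with probability at least $3/4$.
\end{proof}

The next lemma describes the whole conditional law of the label. Its proof starts by conditioning on the volatility noise, a classical device in option pricing \cite{RT}. For bounded measurable $g\colon[0,D]\to\R$ put
\[
|g|_*:=|g(0)|+|g(D)|+\int_0^D|g(t)|\,dt,\qquad H_s(t):=\E\big[g\big(\psi(t+\sqrt s\,U)\big)\big].
\]

\begin{lemma}[skewness expansion]\label{lem:expand}
For all sign tensors $\theta$, all such $g$, and all $x\in[u,v]^d$, the solution of \eqref{eq:model} started at $x$ satisfies
\[
\Big|\E\big[g(\psi(S^1_T))\big]-H_{\bar s(x)}(x_1)-\tau A_\theta(x)H_{\bar s(x)}'''(x_1)\Big|\le C\tau^2\,\cR_\theta(x)\,|g|_* .
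\]
Moreover, $\sup_t|H_s^{(j)}(t)|\le C|g|_*$ for $s\ge1$ and $0\le j\le4$.
\end{lemma}
\begin{proof}
The function $g\circ\psi$ equals $g(D)$ on $(-\infty,0]$, $g(D-\cdot)$ on $(0,D)$, and $g(0)$ on $[D,\infty)$. For $s\ge1$ the Gaussian kernel and its first four derivatives are uniformly bounded in both $L^1$ and $L^\infty$. This proves the last assertion.

Given $W$, the variable $S^1_T$ is Gaussian with mean $x_1+G$ and variance $T+V$, where
\[
G:=r^{-1/2}\,y\cdot W_T,\qquad V:=\frac1r\int_0^T\|z+\tau\Gamma^*W_t\|_2^2\,dt .
\]
So the expectation in the lemma equals $\E[H_{T+V}(x_1+G)]$. Expanding the square gives $V=V_0+\tau V_1+\tau^2(V_2+\Delta_\theta)$ with
\begin{gather*}
V_0:=\frac Tr\|z\|_2^2+\frac{\tau^2T^2}{2k}\|\alpha\|_2^2,\qquad V_1:=\frac2r\int_0^T(\Gamma z)\cdot W_t\,dt,\\
V_2:=\frac1r\int_0^T\big(\|\Gamma^*W_t\|_2^2-t\|\Gamma\|_2^2\big)\,dt .
\end{gather*}
We have $\|y\|_2^2+\|z\|_2^2\le Cr$. The variance of $\|\Gamma^*W_t\|_2^2$ is $2t^2\|\Gamma\Gamma^*\|_2^2\le2t^2r\|\Gamma\|_\op^4$. Therefore
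\[
\E V_1^2=\frac{4T^3}{3r^2}\|\Gamma z\|_2^2\le\frac Cr\|\Gamma\|_\op^2,\qquad\E V_2^2\le\frac Cr\|\Gamma\|_\op^4,
\]
and so $\E(V-V_0)^2\le C\tau^2\cR_\theta$.

Put $s_0:=T+V_0$. The heat equation gives $\partial_sH_s=\frac12H_s''$ and $\partial_s^2H_s=\frac14H_s^{(4)}$. Both $s_0$ and $T+V$ are at least $1$. So Taylor's formula in $s$ yields
\begin{equation}\label{eq:taylor}
\Big|\E\Big[H_{T+V}(x_1+G)-H_{s_0}(x_1+G)-\tfrac12H_{s_0}''(x_1+G)(V-V_0)\Big]\Big|\le C\tau^2\cR_\theta|g|_* .
\end{equation}
Since $s_0+\E G^2=\bar s$, we have $\E[H^{(j)}_{s_0}(x_1+G)]=H^{(j)}_{\bar s}(x_1)$ for $0\le j\le4$.

For centered jointly Gaussian $G,G'$ and a function $\phi$ that is bounded together with its first two derivatives, integration by parts gives
\[
\E[\phi(G)G']=\E[GG']\,\E\phi'(G),\qquad\E\big[\phi(G)(G'^2-\E G'^2)\big]=\E[GG']^2\,\E\phi''(G).
\]
Take $\phi=H''_{s_0}(x_1+\cdot)$. We use the first identity with $G'=V_1$, for which $\E[GV_1]=T^2r^{-3/2}y\cdot\Gamma z=2A_\theta$. We use the second with $G'=(\Gamma^*W_t)_j$, for which $\E[GG']=tr^{-1/2}(\Gamma^*y)_j$. This gives
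\[
\tfrac12\E\big[H_{s_0}''(x_1+G)(V-V_0)\big]=\tau A_\theta H_{\bar s}'''(x_1)+\frac{\tau^2T^3}{6r^2}\|\Gamma^*y\|_2^2\,H^{(4)}_{\bar s}(x_1)+\frac{\tau^2}2\Delta_\theta H''_{\bar s}(x_1).
\]
As $r^{-2}\|\Gamma^*y\|_2^2\le C\|\Gamma\|_\op^2/r$, the last two terms are at most $C\tau^2\cR_\theta|g|_*$ in absolute value. Together with \eqref{eq:taylor}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of the second bound in Theorem~\ref{thm:lower}]
Let $\Theta$ be as in Lemma~\ref{lem:typical}, and put $N:=r^2k$. We take $\tau\le\tau_0$ for a sufficiently small constant $\tau_0\in(0,1]$. Then \eqref{eq:sigma} gives $\|\sigma_\theta(x)\|_2^2\le1+\|x\|_2^2$ on $\R^d$. So $(0,\sigma_\theta)\in\cV_d$ for all $\theta\in\Theta$.

\emph{Step 1: separation.}
The monomials $y_iz_j\alpha_l$ are orthogonal and have norm $\varsigma^3$. Hence
\begin{equation}\label{eq:A}
\|A_\theta\|=\frac{T^2\varsigma^3}{2r},\qquad\|A_\theta-A_{\theta'}\|=\frac{T^2\varsigma^3}{2r}\cdot\frac{\|\theta-\theta'\|_2}{\sqrt N}.
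\end{equation}
For $g(t)=t$ we have $H_s=\Psi_s$. This function is real analytic, bounded, and not constant. So $\Psi_s'''$ cannot vanish identically on $[u,v]$. By continuity in $s$,
\[
c_0^2:=\min_{s\in I}\E\big[\Psi_s'''(X_1)^2\big]>0 .
\]
Let $\theta,\theta'\in\Theta$ differ in more than $N/4$ places, so that $\|\theta-\theta'\|_2\ge\sqrt N$. Subtract the two expansions given by Lemma~\ref{lem:expand}. The terms $\Psi_{\bar s}(x_1)$ cancel. The variable $X_1$ is independent of $(\bar s,A_\theta,A_{\theta'})(X)$, so we may integrate over it first. This gives
\begin{equation}\label{eq:sep}
\|f_\theta-f_{\theta'}\|\ge c_0\tau\|A_\theta-A_{\theta'}\|-C\tau^2\big(\|\cR_\theta\|+\|\cR_{\theta'}\|\big)\ge\frac{c\tau-C\tau^2}r\ge\frac{c_1\tau}r
\end{equation}
with a constant $c_1>0$, provided that $\tau_0$ is small enough.

\emph{Step 2: information.}
Let $Q_x$ be the law of $\psi(x_1+\sqrt{\bar s(x)}\,U)$. Let $P_0$ be the law under which $X$ is uniform and $Y$ has conditional law $Q_X$. It does not depend on $\theta$. Since $x_1\in[u,v]$ and $\bar s\in I$, the measure $Q_x$ has atoms of mass at least $c$ at $0$ and $D$, and a density of at least $c$ on $(0,D)$. Thus $|g|_*\le C\int|g|\,dQ_x$.

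Apply Lemma~\ref{lem:expand} to the indicator of a Borel set $O\subseteq[0,D]$. The conditional law $P_{\theta,x}$ of $Y$ given $X=x$ then satisfies
\[
|P_{\theta,x}(O)-Q_x(O)|\le C\big(\tau|A_\theta(x)|+\tau^2\cR_\theta(x)\big)\,Q_x(O).
\]
So $P_{\theta,x}$ has a density with respect to $Q_x$, and this density differs from $1$ by at most $C(\tau|A_\theta(x)|+\tau^2\cR_\theta(x))$. The Kullback--Leibler divergence is at most the $\chi^2$-divergence. With \eqref{eq:A} and Lemma~\ref{lem:typical} we obtain, for $\theta\in\Theta$,
\begin{equation}\label{eq:KL}
\KL(P_\theta\|P_0)\le C\big(\tau^2\|A_\theta\|^2+\tau^4\|\cR_\theta\|^2\big)\le C\tau^2/r^2 .
\end{equation}

\emph{Step 3: choice of $r$ and $\tau$.}
Let $\eps\le(c_1\tau_0/3)^2$ and put
\[
r:=\min\Big\{k,\Big\lfloor\frac{c_1\tau_0}{3\sqrt\eps}\Big\rfloor\Big\}\ge1,\qquad\tau:=\frac{3r\sqrt\eps}{c_1}\le\tau_0 .
\]
Then \eqref{eq:sep} gives the separation $3\sqrt\eps$, and \eqref{eq:KL} gives $\KL(P_\theta\|P_0)\le C\eps$. Since $N\ge k\ge32$, Lemma~\ref{lem:fano} yields
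\[
m\ge c\,r^2k\,\eps^{-1}\ge c\min\{d^3\eps^{-1},d\eps^{-2}\}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Adleman} L. Adleman, \emph{Two theorems on random polynomial time}, Proc. 19th FOCS, 1978, 75--83.
\bibitem{Barron} A. R. Barron, \emph{Approximation and estimation bounds for artificial neural networks}, Mach. Learn. 14 (1994), 115--133.
\bibitem{BBM} P. L. Bartlett, O. Bousquet, and S. Mendelson, \emph{Local Rademacher complexities}, Ann. Statist. 33 (2005), 1497--1537.
\bibitem{BMM} P. L. Bartlett, V. Maiorov, and R. Meir, \emph{Almost linear VC-dimension bounds for piecewise polynomial networks}, Neural Comput. 10 (1998), 2159--2173.
\bibitem{Beck} C. Beck, S. Becker, P. Grohs, N. Jaafari, and A. Jentzen, \emph{Solving the Kolmogorov PDE by means of deep learning}, J. Sci. Comput. 88 (2021).
\bibitem{BDG} J. Berner, M. Dablander, and P. Grohs, \emph{Numerically solving parametric families of high-dimensional Kolmogorov partial differential equations via deep learning}, NeurIPS, 2020.
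\bibitem{BGJ} J. Berner, P. Grohs, and A. Jentzen, \emph{Analysis of the generalization error: Empirical risk minimization over deep artificial neural networks overcomes the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations}, SIAM J. Math. Data Sci. 2 (2020), 631--657. Numbering as in arXiv:1809.03062.
\bibitem{CDGJP} I. C\^impean, T. Do, L. Gonon, A. Jentzen, and I. Popescu, \emph{Error analysis for the deep Kolmogorov method}, arXiv:2508.17167.
\bibitem{neuralSDE} P. Gierjatowicz, M. Sabate-Vidales, D. \v Si\v ska, L. Szpruch, and \v Z. \v Zuri\v c, \emph{Robust pricing and hedging via neural SDEs}, arXiv:2007.04154.
\bibitem{GJ} P. W. Goldberg and M. R. Jerrum, \emph{Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Mach. Learn. 18 (1995), 131--148.
\bibitem{Gonon} L. Gonon, \emph{Random feature neural networks learn Black--Scholes type PDEs without curse of dimensionality}, J. Mach. Learn. Res. 24 (2023); arXiv:2106.08900.
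\bibitem{GHJW} P. Grohs, F. Hornung, A. Jentzen, and P. von Wurstemberger, \emph{A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations}, Mem. Amer. Math. Soc. 284 (2023), no. 1410; arXiv:1809.02362.
\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak, and H. Walk, \emph{A Distribution-Free Theory of Nonparametric Regression}, Springer, 2002.
\bibitem{KB} J. M. Klusowski and A. R. Barron, \emph{Minimax lower bounds for ridge combinations including neural nets}, Proc. IEEE ISIT, 2017; arXiv:1702.02828.
\bibitem{LBW} W. S. Lee, P. L. Bartlett, and R. C. Williamson, \emph{Efficient agnostic learning of neural networks with bounded fan-in}, IEEE Trans. Inform. Theory 42 (1996), 2118--2132.
\bibitem{RT} M. Romano and N. Touzi, \emph{Contingent claims and market completeness in a stochastic volatility model}, Math. Finance 7 (1997), 399--412.
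\bibitem{SSBD} S. Shalev-Shwartz and S. Ben-David, \emph{Understanding Machine Learning}, Cambridge University Press, 2014.
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, 1st ed., Cambridge University Press, 2018.
\bibitem{XFW} J. Xiao, F. Fu, and X. Wang, \emph{Deep learning based on randomized quasi-Monte Carlo method for solving linear Kolmogorov partial differential equation}, arXiv:2310.18100.
\bibitem{XW} J. Xiao and X. Wang, \emph{Error analysis for empirical risk minimization over clipped ReLU networks in solving linear Kolmogorov partial differential equations}, Numer. Math. Theory Methods Appl. 17 (2024), 996--1017.
\end{thebibliography}
\end{document}
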